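\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1.2in]{geometry}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ssa}{\sigma_A^2}
\newcommand{\ssb}{\sigma_B^2}
\newcommand{\sse}{\sigma_E^2}
\newcommand{\obs}{\mathcal{O}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{model}{Model}

\title{Sharp bounds on local prediction\\ in unbalanced crossed random effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With two crossed random effects, the best linear predictor of one cell can
depend on the entire data set. We find how much mean squared error is lost, for
the worst pattern of observations, by ignoring nearly all of the data. Keeping
the observations within $r$ steps of the cell loses at most
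$2\ssa\ssb/(\sse r^3)$, and both the exponent and the constant are
asymptotically exact. Keeping the best $m$ observations loses an amount of
exact order $m^{-3/5}$. Forward selection attains that order, at a cost per
cell that does not depend on the sample size.

No balance, connectivity or bound on row and column sizes is assumed.
Posterior means are local too, at rate $r^{-3}$ for smooth strongly
log-concave likelihoods and at least as fast as $r^{-2}$ for logistic ones.
With three crossed factors, the worst case loss does not tend to zero.
\end{abstract}

\section{Introduction}

In a table of ratings, customers are tied to one another through the items
they share. A high rating says less about a customer if the item is a good
one. Whether the item is good is judged from other customers, whose generosity
is judged from other items, and so on. An optimal prediction for one cell can
therefore draw on records arbitrarily far from it.

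Gao and Owen (2017) study this kind of data under the following model.

\begin{model}\label{mod:lin}
$Y_{ij}=\mu+a_i+b_j+e_{ij}$, where the $a_i$, $b_j$ and $e_{ij}$ are
uncorrelated, with mean zero and positive variances $\ssa$, $\ssb$ and $\sse$.
A fixed set of $N$ cells, in $R$ rows and $C$ columns, is observed once each.
\end{model}

They estimate $\theta=(\ssa,\ssb,\sse)$ in $O(N)$ time and $O(R+C)$ space.
Finding the best linear predictor (BLP) of $Y_{ij}$ too expensive, they
replace it by a shrinkage predictor built from the totals of row $i$, column
$j$ and the whole table. Their reason is that the cell's own row and column
ought to matter most. We ask how much the rest of the data can matter, when
nothing is assumed about which cells were observed.

One might expect that no neighborhood of fixed radius is enough. The mixed
model equations can be arbitrarily ill conditioned, and the Gibbs convergence
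rate found by Gao and Owen tends to one even for complete tables.
Nevertheless, the loss is bounded uniformly over all patterns, in terms of
\[
\gamma=\ssa\ssb/\sse .
\]
The observations within $r$ steps of a cell give a mean squared error (MSE)
within $2\gamma/r^3$ of that of the BLP. We find the best constant for every
$r$. For the shrinkage predictor, which corresponds to $r=1$, the loss is at
most $\gamma/2$.

A few steps may already reach most of the data, so we also count observations.
A budget of $m$ of them loses $O(m^{-3/5})$, and no better exponent is
possible. If every cell is wanted, then $k$ passes of averaged backfitting
lose at most $\gamma/k$ in each one.

The paper is organized as follows. Section~\ref{sec:notation} sets up
notation. Sections~\ref{sec:near}, \ref{sec:few} and~\ref{sec:all} treat
limits on distance, on the number of observations and on the number of passes.
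Section~\ref{sec:other} extends the distance bound to generalized linear mixed
models and shows that it fails for three factors. Section~\ref{sec:conc} lists
what remains open. The proofs are in the appendix, Section~\ref{sec:app}. The
rest of this section describes related work.

The closest statistical results concern iterative algorithms.
Papaspiliopoulos, Roberts and Zanella (2020) analyze a collapsed Gibbs sampler
under balance conditions. Ghosh, Hastie and Owen (2022) show that backfitting
costs $O(N)$ for certain random patterns. Pandolfi, Papaspiliopoulos and
Zanella (2024) and K\"undig and Sigrist (2025) study conjugate gradients.
These analyses give geometric convergence of the whole solution when the
pattern has a favorable spectrum. Our rates are polynomial, and they hold for
each cell of every pattern. For fixed effects, Jochmans and Weidner (2019)
bound estimation error through a spectral gap.

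In numerical analysis, the decay bounds for inverse matrices of Demko, Moss
and Smith (1984) and the local solver of Andoni, Krauthgamer and Pogrow (2019)
depend on a condition number. The local solver of Feng, Li and Peng (2025) has
cost proportional to the largest diagonal entry, which they show to be
necessary for weighted graphs. Here that entry grows with the largest row or
column. We avoid such factors by using the fact that no cell is observed
twice. In spatial statistics the analogous phenomenon is the screening effect
(Stein, 2002).

Several of our tools are classical. They are the ground state (Doob)
transform, the cutset bound of Nash-Williams and the path decomposition of
currents (see Lyons and Peres, 2016), the recursion for greedy approximation
of DeVore and Temlyakov (1996), and the covariance representation of Helffer
and Sj\"ostrand (1994).

\section{Notation and basic identities}\label{sec:notation}

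We treat $\theta$ and $\mu$ as known and center the data so that $\mu=0$.
Section~\ref{sec:mean} covers unknown $\mu$.

Rows and columns together are called levels, and are indexed by $v,x,y$. The
row and column to be predicted count as levels even if they have no data. The
set $\obs$ of observed cells is the edge set of a simple bipartite graph on
the levels. A sum over edges $xy$ counts each edge once. Put $u_i=a_i$ and
$u_j=-b_j$, so that $Y_{ij}=u_i-u_j+e_{ij}$, and let $\sigma_x^2=\var(u_x)$.
Every edge has $\sigma_x^2\sigma_y^2/\sse=\gamma$.

The target of prediction is $w^\tran u$. A single effect has $w=1_v$, the
indicator vector of $v$, and a cell has $w=1_i-1_j$. Predicting a missing
$Y_{ij}$ instead of $a_i+b_j$ adds $\sse$ to every MSE.

For $S\subseteq\obs$, define a symmetric matrix $H_S$ by
\[
f^\tran H_Sf=Q_S(f)=\sum_x\frac{f_x^2}{\sigma_x^2}
+\frac1\sse\sum_{xy\in S}(f_x-f_y)^2 .
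\]
By the mixed model equations (Searle, Casella and McCulloch, 1992, Chapter 7),
the BLP of $u$ from the observations in $S$ is
\begin{equation}\label{eq:mme}
\hat u_S=\sigma_E^{-2}H_S^{-1}\sum_{ij\in S}(1_i-1_j)Y_{ij},
\quad\text{with}\quad \var(u-\hat u_S)=H_S^{-1}.
\end{equation}
We write $\hat u$ for $\hat u_\obs$. The \emph{loss} of a linear predictor $T$
is its MSE minus that of $w^\tran\hat u$. By orthogonality, the loss equals
$\e((T-w^\tran\hat u)^2)$. The loss of $w^\tran\hat u_S$ is denoted by
$\Delta(S)$.

\begin{lemma}\label{lem:basic}
Let $S\subseteq\obs$ and $g=H_S^{-1}w$.
\begin{enumerate}
\item[(a)] For $ij\in S$, the weight on $Y_{ij}$ in $w^\tran\hat u_S$ is
$(g_i-g_j)/\sse$. For $ij\in\obs\setminus S$, the covariance of $Y_{ij}$ with
the error $w^\tran(u-\hat u_S)$ is $g_i-g_j$.
\item[(b)] If $w=1_v$, then $g\ge0$ and $\sum_xg_x/\sigma_x^2=1$.
\item[(c)] The loss is
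\begin{equation}\label{eq:var}
\Delta(S)=\min_h\Bigl\{Q_S(h)+\frac1\sse\sum_{xy\in\obs\setminus S}
\bigl((g-h)_x-(g-h)_y\bigr)^2\Bigr\}.
\end{equation}
\item[(d)] For any vector $\zeta$, the entrywise product $g\zeta$ satisfies
\begin{equation}\label{eq:gs}
Q_S(g\zeta)=\sum_xw_xg_x\zeta_x^2
+\frac1\sse\sum_{xy\in S}g_xg_y(\zeta_x-\zeta_y)^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{pf:basic}.
\end{proof}

\section{Predictions from nearby observations}\label{sec:near}

\subsection{The worst case loss}

Let $d(x)$ be the graph distance from $x$ to the nearest level in the support
of $w$. Let $S_r$ contain the observations having an endpoint with $d\le r-1$.
For a cell, $S_1$ is its row and column, $S_2$ adds every row and column that
contains an observation of $S_1$, and so on. Define
\[
\eta_r=\max\Bigl\{\Bigl(\sum_{k=1}^r\frac1{p_{k-1}p_k}\Bigr)^{-1}:\
p_0,\dots,p_r>0,\ \sum_{k=0}^rp_k=1\Bigr\}.
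\]
Then $\eta_1=1/4$ and $\eta_2=1/16$. Because $\sum_k\sqrt{p_{k-1}p_k}\le1$,
Jensen's inequality gives $\eta_r\le r^{-3}$. Taking equal $p_k$ gives
$\eta_r\ge1/(r(r+1)^2)$.

\begin{thm}\label{thm:upper}
In Model~\ref{mod:lin}, for every pattern, every cell and every $r\ge1$,
\[
\Delta(S_r)\le2\gamma\eta_r\le2\gamma/r^3 .
\]
For a single effect the same bounds hold without the factor $2$.
\end{thm}
\begin{proof}
See Section~\ref{pf:upper}.
\end{proof}

\begin{thm}\label{thm:sharp}
Let $\Delta_r^*(\theta)$ be the supremum of $\Delta(S_r)$ over all patterns
and unobserved cells. For every $r\ge1$,
$\sup_\theta\Delta_r^*(\theta)/\gamma=2\eta_r$. For every fixed $\theta$,
\[
\Delta_r^*(\theta)=\frac{2\gamma}{r^3}
\Bigl(1+O\Bigl(\frac{\log r}r\Bigr)\Bigr)\quad\text{as $r\to\infty$.}
\]
\end{thm}
\begin{proof}
See Section~\ref{pf:sharp}.
\end{proof}

The hard patterns are staircases of $r$ fully observed blocks, most of which
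have on the order of $r^2$ rows and $r^2$ columns. A block says little about a
constant added to its rows and subtracted from its columns. Blocks of this
size pass that uncertainty along the whole staircase, while larger ones would
average it away.

The exponent depends on having no replicates. If the pattern is a long path
starting at $v$ and each cell is replicated without limit, then only
functions constant along $S$ keep $Q_S$ bounded. The MSE from $S_r$ then tends
to $1/\sum_{d(x)\le r}\sigma_x^{-2}$, and the loss has order $1/r$.

\subsubsection*{Special case: the shrinkage predictor}

When cell $ij$ is unobserved, $S_1$ consists of two disjoint stars. By
symmetry, the BLP from $S_1$ is a combination of the row total and the column
total. The optimal shrinkage predictor for centered data therefore loses at
most $\gamma/2$. Its use of the grand total does not improve this constant.
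Padding a pattern with many observations, each alone in its row and column,
makes the grand total useless.

Table~\ref{tab} evaluates Theorem~\ref{thm:upper} at the estimates that Gao
and Owen report for three data sets. They note signs of lack of fit in all
three, so the figures only illustrate the size of the bound.

\begin{table}[t]
\centering
\begin{tabular}{lcccccc}
\toprule
Data&$\ssa$&$\ssb$&$\sse$&$r=1$&$r=2$&$r$ sufficient for $1\%$\\
\midrule
Movie ratings&2.57&2.86&7.68&6.3\%&1.6\%&3\\
Song ratings&0.97&0.24&1.30&6.9\%&1.8\%&4\\
Artist plays&1.65&0.22&0.27&249\%&63\%&10\\
\bottomrule
\end{tabular}
\caption{\label{tab}The bound $2\gamma\eta_r/\sse$ on the relative increase in
MSE for a missing $Y_{ij}$.}
\end{table}

\subsection{Unknown mean}\label{sec:mean}

Summing the equations $H_Sg=1_i$ over the columns shows that the weights in
the BLP of $a_i$ from $S$ add up to $\sum_jg_j/\ssb\in[0,1]$. The weights for
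$b_j$ also have a sum in $[0,1]$. A cell prediction
$\mu+\sum\lambda_{xy}(Y_{xy}-\mu)$ thus has $|1-\sum\lambda_{xy}|\le1$.
Replacing $\mu$ by the sample mean $\bar Y$ increases the square root of the
loss by at most $\var(\bar Y)^{1/2}$. That quantity is small when no row or
column holds a large share of the data.

\section{Predictions from few observations}\label{sec:few}

\subsection{Forward selection}

A great many omitted observations might each be nearly useless and yet be
valuable together. The next lemma limits this effect, however many there are.
It also supplies a computable stopping rule.

\begin{lemma}\label{lem:cert}
Let $w=1_v$. If every observation outside $S$ has covariance at most $\rho$ in
absolute value with the error $u_v-\hat u_{S,v}$, then
\[
\Delta(S)\le\rho+2\gamma^{1/4}\rho^{3/4}.
\]
\end{lemma}
\begin{proof}
See Section~\ref{pf:cert}.
\end{proof}

Forward selection for $u_v$ begins with $S=\varnothing$. Each step computes
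$g=H_S^{-1}1_v$ and adds an omitted observation with the largest $|g_x-g_y|$.
It stops early if there is no positive difference. The choices do not depend
on the responses. Put $\Gamma=\max(\gamma,\ssa+\ssb+\sse)$.

\begin{thm}\label{thm:few}
Predict $a_i$ and $b_j$ by $m\ge1$ steps of forward selection each, and add
the results. For every pattern and cell, the loss is at most
$18\,\Gamma m^{-3/5}$.

Conversely, there is $c(\theta)>0$ such that for every $m\ge1$ some pattern
has an unobserved cell at which every linear predictor using at most $m$
observations loses at least $c(\theta)m^{-3/5}$.
\end{thm}
\begin{proof}
See Section~\ref{pf:few}.
\end{proof}

\subsection{Algorithm summary}

In one pass, store the first $m$ records of each row and of each column.
Counting a table lookup as one operation, this takes $O(N)$ time and
$O(m(R+C))$ space.

Those records suffice for every cell. Before any of the $m$ steps, $g$
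vanishes outside the component $U$ of $v$ in the graph $S$, and $|U|\le m$. A
best omitted edge $xy$, with $g_x>g_y\ge0$, has $x\in U$. If $x$ has at most
$m$ records, then that edge was stored. Otherwise one of its $m$ stored
records leads outside $U$. That record is omitted from $S$ and has difference
$g_x\ge g_x-g_y$.

Each step thus searches at most $m^2$ records and makes a rank one update of
an inverse matrix of order at most $m+1$. A prediction costs $O(m^3)$,
whatever the values of $N$, $R$ and $C$.

\section{Predictions for all cells}\label{sec:all}

Let $N_x$ be the number of observations on level $x$, and let
$D_x=N_x+\sse/\sigma_x^2$. Starting from zero, iterate
\begin{equation}\label{eq:bf}
a_i^{(t)}=\frac1{D_i}\sum_{j:\,ij\in\obs}\bigl(Y_{ij}-b_j^{(t-1)}\bigr),\qquad
b_j^{(t)}=\frac1{D_j}\sum_{i:\,ij\in\obs}\bigl(Y_{ij}-a_i^{(t-1)}\bigr).
\end{equation}
An iteration needs one pass and $O(R+C)$ space. The scheme interleaves two
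runs of backfitting, which is the recursion followed by the mean of the Gibbs
sampler analyzed by Gao and Owen. Its geometric rate can be arbitrarily close
to one. Even so, the losses have a bounded sum.

\begin{thm}\label{thm:bf}
Let $L_t$ be the loss of $a_i^{(t)}+b_j^{(t)}$. For every pattern and cell,
$\sum_{t\ge1}L_t\le\gamma$, and for no $\theta$ can this bound be lowered. In
particular, the average of the first $k$ iterates loses at most $\gamma/k$.
\end{thm}
\begin{proof}
See Section~\ref{pf:bf}.
\end{proof}

\section{Other crossed models}\label{sec:other}

\subsection{Generalized linear mixed models}

\begin{model}\label{mod:glmm}
The effects $a_i\sim\mathcal N(0,\ssa)$ and $b_j\sim\mathcal N(0,\ssb)$ are
independent. Given them, the $Y_{ij}$ for $ij\in\obs$ are independent with
densities $\exp(-\ell_{ij}(y,a_i+b_j))$. As a function of its second argument,
$\ell_{ij}$ is smooth, each derivative of order two or more is bounded, and
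$0\le\tau_0\le\ell_{ij}''\le\tau$.
\end{model}

Logistic regression with known offsets has $\tau_0=0$ and $\tau=1/4$. Additive
errors with a smooth strongly log-concave density have $\tau_0>0$.

\begin{thm}\label{thm:glmm}
In Model~\ref{mod:glmm}, put $\gamma=\tau\ssa\ssb$. For every pattern, level
$v$ and $r\ge1$,
\[
\e\Bigl(\bigl(\e(u_v\mid Y_\obs)-\e(u_v\mid Y_{S_r})\bigr)^2\Bigr)
\le\frac{\gamma}{4r^2}.
\]
If $\tau_0>0$, the left side is also at most $15^5(\tau/\tau_0)^2\gamma/r^3$.
\end{thm}
\begin{proof}
See Section~\ref{pf:glmm}.
\end{proof}

The left side is the increase in Bayes risk from discarding the distant data.
The Gaussian examples behind Theorem~\ref{thm:sharp} show that the first bound
is exact for $r=1$ and $r=2$, and that the exponent in the second is optimal.

\subsection{Three factors}

Now let $Y_{ijk}=a_i+b_j+c_k+e_{ijk}$, with uncorrelated centered terms whose
variances $\ssa$, $\ssb$, $\sigma_C^2$ and $\sse$ are positive. Two levels are
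adjacent if they occur in a common observation, and $S_r$ contains the
observations involving a level with $d\le r-1$. Locality is lost, even if no
pair of levels is ever repeated.

\begin{thm}\label{thm:three}
There is $\epsilon>0$, depending only on the four variances, with the
following property. For every $r\ge1$ there is a pattern, in which any two
observations share at most one level, and an effect for which
$\Delta(S_r)\ge\epsilon$.
\end{thm}
\begin{proof}
See Section~\ref{pf:three}.
\end{proof}

\section{Conclusion}\label{sec:conc}

For two crossed factors without replicates, the variance components alone
determine how far from a cell one needs to look, and how many observations
one needs to use. We took those components as known, and the pattern as
uninformative about the responses.

Two exponents remain open. For logistic models, the worst case loss at radius
$r$ is $O(r^{-2})$, and we have not determined its order. For iterations that
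move information one step per pass in $O(R+C)$ space, Theorem~\ref{thm:bf}
attains $k^{-1}$ while Theorem~\ref{thm:sharp} rules out anything faster than
$k^{-3}$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andoni, A., Krauthgamer, R. and Pogrow, Y. (2019). On solving linear systems
in sublinear time. In \emph{Innovations in Theoretical Computer Science}.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of
band matrices. \emph{Mathematics of Computation}, 43:491--499.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms.
\emph{Advances in Computational Mathematics}, 5:173--187.

Feng, W., Li, Z. and Peng, P. (2025). Sublinear-time algorithms for diagonally
dominant systems and applications to the Friedkin--Johnsen model.
arXiv:2509.13112.

Gao, K. and Owen, A. B. (2017). Efficient moment calculations for variance
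components in large unbalanced crossed random effects models.
\emph{Electronic Journal of Statistics}, 11:1235--1296. arXiv:1602.00346.

Ghosh, S., Hastie, T. and Owen, A. B. (2022). Backfitting for large scale
crossed random effects regressions. \emph{Annals of Statistics}, 50:560--583.

Helffer, B. and Sj\"ostrand, J. (1994). On the correlation for Kac-like models
in the convex case. \emph{Journal of Statistical Physics}, 74:349--409.

Jochmans, K. and Weidner, M. (2019). Fixed-effect regressions on network data.
\emph{Econometrica}, 87:1543--1560.

K\"undig, P. and Sigrist, F. (2025). Scalable Krylov subspace methods for
generalized mixed-effects models with crossed random effects.
arXiv:2505.09552.

Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}.
Cambridge University Press.

Pandolfi, A., Papaspiliopoulos, O. and Zanella, G. (2024). Conjugate gradient
methods for high-dimensional GLMMs. arXiv:2411.04729.

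Papaspiliopoulos, O., Roberts, G. O. and Zanella, G. (2020). Scalable
inference for crossed random effects models. \emph{Biometrika}, 107:25--40.

Searle, S. R., Casella, G. and McCulloch, C. E. (1992). \emph{Variance
Components}. Wiley.

Stein, M. L. (2002). The screening effect in kriging. \emph{Annals of
Statistics}, 30:298--323.
\par}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{pf:basic}

The weights in (a) are read from~\eqref{eq:mme}. The error has covariance $g$
with $u$, and it is uncorrelated with $e_{ij}$ for $ij\notin S$. This gives
the rest of (a).

The matrix $H_S$ is positive definite with nonpositive off-diagonal entries,
so its inverse is entrywise nonnegative. It maps the vector of ones to
$(\sigma_x^{-2})_x$. Summing the equations $H_Sg=1_v$ gives (b).

For (c), use $w^\tran H_\obs^{-1}w=\max_f\{2w^\tran f-Q_\obs(f)\}$ and
substitute $f=g-h$, noting that $2w^\tran f-Q_S(f)=w^\tran g-Q_S(h)$.

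For (d), sum the identity
\begin{equation}\label{eq:edge}
(g_x\zeta_x-g_y\zeta_y)^2
=(g_x-g_y)(g_x\zeta_x^2-g_y\zeta_y^2)+g_xg_y(\zeta_x-\zeta_y)^2
\end{equation}
over $S$, and use $(g\zeta^2)^\tran H_Sg=(g\zeta^2)^\tran w$.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Take $S=S_r$, $w=1_i-1_j$ and $g=H_S^{-1}w$. Let $z^+$ and $z^-$ be sequences
with $z_0^\pm=0$ and $z_k^\pm=1$ for $r\le k\le\infty$. Set
$\zeta_x=z^+_{d(x)}$ if $g_x>0$ and $\zeta_x=z^-_{d(x)}$ otherwise.

Both ends of an omitted edge have $d\ge r$, and there $g-g\zeta=0$. Also
$\zeta_i=\zeta_j=0$. Hence \eqref{eq:var} and~\eqref{eq:gs} give
\[
\Delta(S_r)\le\gamma\sum_{xy\in S}
\frac{g_x}{\sigma_x^2}\frac{g_y}{\sigma_y^2}(\zeta_x-\zeta_y)^2 .
\]
Edges with $g_xg_y\le0$ can be dropped from this bound.

Let $p_k=\sum_{d(x)=k}\max(g_x,0)/\sigma_x^2$. By Lemma~\ref{lem:basic}(b),
$\max(g,0)\le H_S^{-1}1_i$, and so $\sum_kp_k\le1$. Along an edge $d$ changes
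by at most one, and each pair of levels is joined at most once. The edges with
two positive ends therefore contribute at most
\[
\gamma\sum_{k=1}^rp_{k-1}p_k(z_k^+-z_{k-1}^+)^2 .
\]
If some $p_{k-1}p_k$ vanishes, we put the whole increase of $z^+$ there and
get zero. Otherwise we take increments proportional to $1/(p_{k-1}p_k)$ and
get $\gamma/\sum_k(p_{k-1}p_k)^{-1}\le\gamma\eta_r$. The same argument with
$z^-$ handles edges with two negative ends. For $w=1_v$ there are no such
edges.

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

Only lower bounds are needed. Losses add when row $i$ and column $j$ lie in
different components, so it is enough to attain half of each claimed value
with $w=1_v$, where $v$ may be a row or a column.

\paragraph{Chains.}
Take disjoint sets $V_0=\{v\},V_1,\dots,V_r$, alternately of rows and of
columns. Let $V_k$ have $n_k$ levels, each with variance $s_k$. Let $S$
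consist of all cells joining consecutive sets. Put $\alpha_k=n_k/s_k$ and
$\beta_k=n_{k-1}n_k/\sse$. By symmetry, $g=H_S^{-1}1_v$ has a constant value
$g_k$ on $V_k$. Summing $H_Sg=1_v$ over $V_k\cup\dots\cup V_r$ shows that
$p_k=\alpha_kg_k$ and $q_k=\sum_{l\ge k}p_l$ satisfy
\begin{equation}\label{eq:chain}
q_0=1,\qquad\beta_k(g_{k-1}-g_k)=q_k\quad(1\le k\le r).
\end{equation}

Form $\obs$ by joining $V_r$ completely to one more set $V_{r+1}$, so that
$S=S_r$. The minimizer in~\eqref{eq:var} is constant on each set. Minimizing
over $h_{r+1}$ leaves the penalty
$(g_r-h_r)^2/(\alpha_{r+1}^{-1}+\beta_{r+1}^{-1})$, which enforces $h_r=g_r$
as $n_{r+1}\to\infty$. Writing $h=g\zeta$ and using~\eqref{eq:gs}, we find
\begin{align}
\Delta(S_r)&\to\min_{\zeta_r=1}\Bigl\{g_0\zeta_0^2
+\gamma\sum_{k=1}^rp_{k-1}p_k(\zeta_k-\zeta_{k-1})^2\Bigr\}\notag\\
&=\gamma\Bigl(\frac{s_1}{\sse p_0}
+\sum_{k=1}^r\frac1{p_{k-1}p_k}\Bigr)^{-1}.\label{eq:exact}
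\end{align}

\paragraph{Choosing the sizes.}
If real sizes are allowed, then any positive probability vector $p$ can occur.
Define
\[
y_0=\frac1{s_0p_0},\qquad
y_k=y_{k-1}+\frac{q_k}{\gamma p_{k-1}p_k},\qquad n_k=s_kp_ky_k .
\]
Then $n_0=1$, and $g_k=1/y_k$ solves~\eqref{eq:chain} with $\alpha_kg_k=p_k$.

Now round $n_1,\dots,n_r$ up. Each $\alpha_k$ and $\beta_k$ is multiplied by a
number in $[1,\kappa]$, where $\kappa=(1+1/\min_{k\ge1}n_k)^2$.
By~\eqref{eq:chain}, the ratios $A_k=q_k/g_k$ obey
\[
A_r=\alpha_r,\quad
A_{k-1}=\alpha_{k-1}+\frac1{A_k^{-1}+\beta_k^{-1}},\quad
g_0=\frac1{A_0},\quad\frac{g_{k-1}}{g_k}=1+\frac{A_k}{\beta_k}.
\]
By induction each $A_k$ is also multiplied by a number in $[1,\kappa]$. Since
$\log(1+\kappa t)\le\kappa\log(1+t)$, each $\log(g_{k-1}/g_k)$ is multiplied
by a number in $[1/\kappa,\kappa]$. Rounding thus changes each $\log p_k$ by
at most
\begin{equation}\label{eq:round}
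\log\kappa+(\kappa-1)\log(y_r/y_0).
\end{equation}

For the first claim, fix $r$, $\ssa$, $\ssb$ and a $p$ attaining $\eta_r$, and
let $\sse\to\infty$. Then $n_1,\dots,n_r$ and $y_r/y_0$ have order $\sse$. So
\eqref{eq:round} tends to zero, and \eqref{eq:exact} is asymptotic to
$\gamma\eta_r$.

For the second claim, fix $\theta$ and take $p_k=1/(r+1)$. Then
\begin{equation}\label{eq:sizes}
n_k=s_k\Bigl(\frac1{s_0}+\frac{k(2r+1-k)}{2\gamma}\Bigr),
\end{equation}
which has order $kr$ for $1\le k\le r$, and $y_r/y_0=O(r^2)$. So
\eqref{eq:round} is $O(r^{-1}\log r)$, and \eqref{eq:exact} equals
$\gamma r^{-3}(1+O(r^{-1}\log r))$.

\subsection{Proof of Lemma~\ref{lem:cert}}\label{pf:cert}

Let $g=H_S^{-1}1_v$. For an omitted edge $xy$, the interval $I_{xy}$ between
$g_x$ and $g_y$ has length at most $\rho$. If $\rho=0$, take $h=0$
in~\eqref{eq:var}. Otherwise let $n(t)$ be the number of these intervals that
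contain $t$, and put
\[
F=\{t>0:\rho\,n(t)>\sse\},\qquad h_x=|F\cap(0,g_x)|,
\]
where $|\cdot|$ is Lebesgue measure. Then $h_x^2\le h_xg_x$ and
$(h_x-h_y)^2\le(h_x-h_y)(g_x-g_y)$. Therefore
$Q_S(h)\le h^\tran H_Sg=h_v\le|F|$. On an omitted edge,
\[
\bigl((g-h)_x-(g-h)_y\bigr)^2=|I_{xy}\setminus F|^2\le\rho\,|I_{xy}\setminus F|.
\]
It follows from~\eqref{eq:var} that
\[
\Delta(S)\le\int_0^\infty\min\bigl(1,\rho\,n(t)/\sse\bigr)\,dt .
\]

Let $M(t)$ be the sum of $\sigma_x^{-2}$ over levels with $|g_x-t|\le\rho$.
Each edge counted by $n(t)$ joins one such row to one such column, so
$n(t)\le\ssa\ssb M(t)^2/4$. As $\min(1,z)\le\sqrt z$, the integrand is at most
$\sqrt{\gamma\rho}\,M(t)/2$. For $s>0$, Lemma~\ref{lem:basic}(b) gives
\[
\int_{s+\rho}^\infty M(t)\,dt\le2\rho\sum_{x:\,g_x\ge s}\sigma_x^{-2}
\le\frac{2\rho}s .
\]
Hence $\Delta(S)\le s+\rho+\gamma^{1/2}\rho^{3/2}/s$. Take
$s=\gamma^{1/4}\rho^{3/4}$.

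\subsection{Proof of Theorem~\ref{thm:few}}\label{pf:few}

Let $\Delta_t$ be the loss for one effect after $t$ steps, and let $\rho_t$ be
the largest absolute covariance of the error with an omitted observation. The
error and the observations have variance at most $\Gamma$, so
$\rho_t\le\Gamma$. Lemma~\ref{lem:cert} then gives
$\Delta_t\le3\Gamma^{1/4}\rho_t^{3/4}$. Regressing the error on the selected
observation lowers the MSE by at least $\rho_t^2/\Gamma$, and refitting can
only lower it further. Thus
\[
\Delta_t-\Delta_{t+1}\ge3^{-8/3}\Gamma^{-5/3}\Delta_t^{8/3}.
\]
While the losses are positive, convexity of $z^{-5/3}$ yields
$\Delta_{t+1}^{-5/3}\ge\Delta_t^{-5/3}+5\cdot3^{-11/3}\Gamma^{-5/3}$.
Therefore $\Delta_m\le(3^{11/3}/5)^{3/5}\Gamma m^{-3/5}\le4.5\,\Gamma m^{-3/5}$.
By the triangle inequality in $L^2$, the loss for the cell is at most four
times this bound.

For the converse, let $\obs$ be the chain $V_0,\dots,V_r$ with the rounded
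sizes~\eqref{eq:sizes}. Predict the cell formed by row $v$ and an empty
column. By Lemma~\ref{lem:basic}(a) and~\eqref{eq:chain}, each of the
$n_{k-1}n_k$ observations between $V_{k-1}$ and $V_k$ has BLP weight
$\pm q_k/(n_{k-1}n_k)$. For large $r$ and $r/4\le k\le r/2$, we have
$q_k\ge1/3$, and $n_{k-1}n_k$ has order $r^4$. So there is $c_1(\theta)>0$
such that, for all large $r$, at least $c_1r^5$ weights have absolute value at
least $c_1r^{-4}$.

Choose the smallest such $r$ with $c_1r^5\ge2m$. The covariance matrix of the
data dominates $\sse I$. A predictor with weights $\lambda$ therefore loses at
least $\sse\|\lambda-\lambda^*\|^2$, where $\lambda^*$ holds the BLP weights.
If $\lambda$ has at most $m$ nonzero entries, this is at least
$\sse c_1^3r^{-3}/2$. Finally, $r=O(m^{1/5})$.

\subsection{Proof of Theorem~\ref{thm:bf}}\label{pf:bf}

Let $P_{xy}=1/D_x$ if $xy\in\obs$, and $P_{xy}=0$ otherwise. In terms of
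$u^{(t)}=(a^{(t)},-b^{(t)})$, the map~\eqref{eq:bf} has linear part $P$ and
fixed point $\hat u$. So $\hat u-u^{(t)}=P^t\hat u$. Write $P^t_{vx}$ for the
entries of $P^t$, which are nonnegative. Since $\var(u)$ dominates
$\var(\hat u)$,
\[
L_t\le\sum_x\sigma_x^2(P^t_{ix}-P^t_{jx})^2
\le\sum_{v\in\{i,j\}}\sum_x\sigma_x^2(P^t_{vx})^2 .
\]

Fix $v$ and let $z_t=\sum_xP^t_{vx}$. Row $y$ of $P$ sums to
$1-\sse/(\sigma_y^2D_y)$. Hence, for every $x$,
\[
\sigma_x^2P^t_{vx}
=\gamma\sum_{y:\,xy\in\obs}P^{t-1}_{vy}\frac{\sse}{\sigma_y^2D_y}
\le\gamma(z_{t-1}-z_t).
\]
It follows that
\[
\sum_x\sigma_x^2(P^t_{vx})^2\le\gamma z_t(z_{t-1}-z_t)
\le\frac\gamma2(z_{t-1}^2-z_t^2).
\]
Summing over $t$ and both values of $v$, with $z_0=1$, gives
$\sum_tL_t\le\gamma$. The bound for the average follows because the loss is
convex.

For sharpness, put row $i$ in a complete $R\times C$ block and let
$R\to\infty$. The column effects are then predicted with vanishing error.
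Also $P^{2l-1}_{ix}\to q^l/C$ for each column $x$ of the block, where
$q=C/(C+\sse/\ssa)$. The limiting losses for $a_i$ at odd times add up to
$\ssb q^2/(C(1-q^2))$, which tends to $\gamma/2$ as $C\to\infty$. Put column
$j$ in a second, disjoint block with the roles reversed.

\subsection{Proof of Theorem~\ref{thm:glmm}}\label{pf:glmm}

Let $S=S_r$, and let $\pi\propto e^{-V}$ be the posterior law of $u$ given
$Y_S$. The Hessian $H=H(u)$ of $V$ has the form of $H_S$, with $1/\sse$
replaced on edge $xy$ by some $\tau_{xy}(u)\in[\tau_0,\tau]$.

Let $\mathcal F$ be generated by the $u_x$ with $d(x)\ge r$. Given
$\mathcal F$ and $Y_S$, the omitted observations are independent of $u_v$. By
Jensen's inequality, it suffices to prove the two bounds for
\[
B=\var_\pi\bigl(\e_\pi(u_v\mid\mathcal F)\bigr),
\]
for every value of $Y_S$. Write $\partial_x=\partial/\partial u_x$, and let
$\partial_x^*=(\partial_xV)-\partial_x$ be its adjoint under $\pi$. All
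integrations by parts below are valid because $\pi$ has Gaussian tails and the
functions involved grow at most polynomially.

\paragraph{A random version of $g$.}
Let $\Sigma=\mathrm{diag}(\sigma_x^2)$. The diffusion
$dU_t=-\Sigma\nabla V(U_t)\,dt+\sqrt{2\Sigma}\,dW_t$ has stationary law $\pi$.
Its Jacobian with respect to the starting point solves
$\dot J_t=-\Sigma H(U_t)J_t$. The matrix $-\Sigma H$ has nonnegative
off-diagonal entries and row sums $-1$. So the propagator of this equation
over a time $t$ is nonnegative with row sums $e^{-t}$.

Each higher derivative of $U_t$ solves the same equation with a forcing term.
That term is a bounded combination of products of two or more lower
derivatives. By induction it is $O(e^{-2t})$, and the derivative is uniformly
$O(e^{-t})$. Consequently
\[
\Phi(u)=\int_0^\infty\bigl(\e(U_{t,v}\mid U_0=u)-\e_\pi u_v\bigr)\,dt
\]
is smooth, with bounded derivatives of every positive order. Put
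$g_x=\sigma_x^2\partial_x\Phi$. The properties of $J_t$ and the backward
equation give, at every $u$,
\begin{equation}\label{eq:hs}
g\ge0,\qquad\sum_x\frac{g_x}{\sigma_x^2}=1,\qquad
\sum_x\partial_x^*g_x=u_v-\e_\pi u_v .
\end{equation}

\paragraph{The first bound.}
Differentiating the last equation in~\eqref{eq:hs} gives
\[
\sum_x\partial_x^*\partial_yg_x+(Hg)_y=1_{y=v}.
\]
Let $\zeta$ be a vector not depending on $u$, with $\zeta_v=0$, and let
$h=g\zeta$. Multiply by $g_y\zeta_y^2$, sum over $y$, integrate by parts and
use~\eqref{eq:edge}. With
$G_{xy}=\sigma_x^2\sigma_y^2\e_\pi((\partial_x\partial_y\Phi)^2)$ and
$\omega_{xy}=\e_\pi(g_xg_y)$, the result is
\begin{align}
\e_\pi(h^\tran Hh)+\sum_x\sum_y\zeta_y^2G_{xy}
&=\sum_{xy\in S}\e_\pi(\tau_{xy}g_xg_y)(\zeta_x-\zeta_y)^2\notag\\
&\le\tau\sum_{xy\in S}\omega_{xy}(\zeta_x-\zeta_y)^2.\label{eq:cacc}
\end{align}

Suppose also that $\zeta_x=1$ whenever $d(x)\ge r$, and let
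$X=\sum_x\partial_x^*h_x$. If $d(x)\ge r$, then $g_x=h_x$. If $d(x)<r$, then
$\e_\pi(\partial_x^*(g_x-h_x)\mid\mathcal F)=0$, by integration over $u_x$. So
\eqref{eq:hs} shows that
$\e_\pi(u_v\mid\mathcal F)-\e_\pi u_v=\e_\pi(X\mid\mathcal F)$. Two more
integrations by parts give
\[
B\le\e_\pi(X^2)=\e_\pi(h^\tran Hh)+\sum_x\sum_y\zeta_x\zeta_yG_{xy}.
\]
Since $G$ is symmetric with nonnegative entries, this is at most the left side
of~\eqref{eq:cacc}. Therefore $B\le\tau T$, where
\[
T=\min\Bigl\{\sum_{xy\in S}\omega_{xy}(\zeta_x-\zeta_y)^2:\
\zeta_v=0,\ \zeta_x=1\text{ if }d(x)\ge r\Bigr\}.
\]
By~\eqref{eq:hs},
$\sum_{xy\in S}g_xg_y\le(\sum_ig_i)(\sum_jg_j)\le\ssa\ssb/4$. The choice
$\zeta=\min(d/r,1)$ now gives $B\le\gamma/(4r^2)$.

\paragraph{The second bound.}
The argument of Section~\ref{pf:upper} does not apply directly, because the
mass of $g$ might sit at a distance that varies with $u$. We use the lower
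bound on the curvature to control that variation.

Let $K=\tau/\tau_0$. We may assume that $T>0$, and discard edges with
$\omega_{xy}=0$. Let $\zeta$, with values in $[0,1]$, attain $T$. Consider the
edges $e=xy$ with $\delta_e=\zeta_y-\zeta_x>0$. The currents
$\omega_e\delta_e$ form an acyclic flow of strength $T$ from $v$ to
$\{d\ge r\}$. So there is a random path $\Pi$ from $v$ to that set, along
which $\zeta$ strictly increases, with $\Pr(e\in\Pi)=\omega_e\delta_e/T$. It
has at least $r$ edges, whence
\begin{equation}\label{eq:len}
rT\le\sum_e\omega_e\delta_e .
\end{equation}

Fix $s\in\{1,1/2,1/4,\dots\}$. Let $\mathcal E_s$ contain the edges with
$\zeta_y\in(s/2,s]$, and call such an edge inner if $\zeta_x>s/2$. The edges
of $\Pi$ in $\mathcal E_s$ are consecutive, and all but the first are inner.
Let $\|\cdot\|$ be the norm of $L^2(\pi)$, and put $\xi_x=g_x/\|g_x\|$ and
$\lambda_e=\|\xi_x-\xi_y\|$.

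Apply~\eqref{eq:cacc} to the vector $\min(\zeta,s)$. Its increments are at
most $\delta_e$ and they sum to $s$ along $\Pi$. So the right side is at most
$\tau sT$. On an inner edge, $h=g\min(\zeta,s)$ satisfies
\[
\|h_x-h_y\|^2\ge\zeta_x\zeta_y\|g_x\|\,\|g_y\|\,\lambda_e^2
\ge s^2\omega_e\lambda_e^2/4 .
\]
Hence $\sum_{e\text{ inner}}\omega_e\lambda_e^2\le4KT/s$. Let $\Lambda$ be the
sum of $\lambda_e$ over the inner edges of $\Pi$. Their $\delta_e$ add up to
at most $s/2$, so the Cauchy--Schwarz inequality gives
\[
\e_\Pi(\Lambda^2)\le\frac s2\sum_{e\text{ inner}}
\Pr(e\in\Pi)\frac{\lambda_e^2}{\delta_e}\le2K .
\]

Next let $\chi_e=g_xg_y/\omega_e=\xi_x\xi_y/(1-\lambda_e^2/2)$, which has mean
one under $\pi$. Fix $\Pi$, and let $\xi_*$ be the pointwise maximum of
$\xi_x$ over the ends of its inner edges. Then $\|\xi_*\|\le1+\Lambda$. Inner
edges of $\Pi$ with $\lambda_e\le1$ have $\chi_e\le2\xi_*^2$. There are at
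most $1+\Lambda^2$ other edges in $\Pi\cap\mathcal E_s$. Taking empty maxima
to be zero,
\[
\e_\pi\max_{e\in\Pi\cap\mathcal E_s}\chi_e
\le2(1+\Lambda)^2+1+\Lambda^2\le5+5\Lambda^2 .
\]
So $F(u)=T\,\e_\Pi\max_{e\in\Pi\cap\mathcal E_s}\chi_e(u)$ satisfies
$\e_\pi F\le15KT$.

Now fix $u$ and an integer $n\ge1$. Place mass $g_x/\sigma_x^2$ at each point
$\zeta_x$. The total mass is one, so deleting at most $n-1$ points splits
$[0,s]$ into intervals of mass at most $1/n$. We bound
$\sum_{e\in\mathcal E_s}g_xg_y\delta_e$ in two parts.

Each term equals $T\Pr(e\in\Pi)\chi_e$, and at most two edges of a path have
$\zeta_x\le t\le\zeta_y$ for a given $t$. So the edges whose range contains a
given deleted point contribute at most $2F(u)$. The edges lying within one
interval of length $l$ contribute at most $l\ssa\ssb/n^2$, because no cell is
repeated. Adding these bounds and averaging over $u$,
\[
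\sum_{e\in\mathcal E_s}\omega_e\delta_e\le30(n-1)KT+s\ssa\ssb/n^2 .
\]
With $n=\lceil(s\ssa\ssb/(15KT))^{1/3}\rceil$, the right side is at most
$3(15KT)^{2/3}(s\ssa\ssb)^{1/3}$. The values $s^{1/3}$ sum to less than $5$.
So \eqref{eq:len} gives $rT\le15(15KT)^{2/3}(\ssa\ssb)^{1/3}$. That is,
$T\le15^5K^2\ssa\ssb/r^3$, and $B\le\tau T$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:three}}\label{pf:three}

To \emph{link} two sets of levels from different factors, observe each pair of
their members once, each time with a new level of the third factor.

Let $W$ be a large integer. Take disjoint sets $A_0,\dots,A_r$,
$B_0,\dots,B_{r-1}$ and $C_0,\dots,C_{r-1}$ of levels of the three factors,
where a set with subscript $l$ has $3^lW$ members. For each $l<r$, observe a
Latin square on $A_l\times B_l\times C_l$, link $B_l$ to $A_{l+1}$, and link
$C_l$ to $A_{l+1}$. The target is $b_v$, for a further level $v$ that is
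linked to $A_0$. Finally, link $A_r$ to $4^rW^2$ further levels of the second
factor.

No two observations share two levels. Let $S$ contain everything except the
final link. Then $S_r\subseteq S$, so $\Delta(S_r)\ge\Delta(S)$. Put
$\nu=\sigma_C^2+\sse$. The implied constants below do not depend on $r$.

\paragraph{All of the data.}
Let $T_l$ be the mean of the $l$th Latin square minus the means of its two
links to $A_{l+1}$. Then $T_l$ equals $\bar a_l-2\bar a_{l+1}$ plus noise of
variance $O(9^{-l}W^{-2})$, where $\bar a_l$ is the mean effect in $A_l$. The
mean $T_r$ of the final link is $\bar a_r$ plus noise of variance
$O(4^{-r}W^{-2})$. These noise terms are uncorrelated. So
$\sum_{l=0}^r2^lT_l$ equals $\bar a_0$ plus noise of variance $O(W^{-2})$.
Subtracting this sum from the mean of the $W$ observations on $v$ predicts
$b_v$ with MSE $\nu/W+O(W^{-2})$.

\paragraph{The data in $S$.}
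As in~\eqref{eq:mme}, the MSE of the BLP from $S$ is $\max_ff_v^2/Q(f)$, where
\[
Q(f)=\sum_x\frac{f_x^2}{\sigma_x^2}+\frac1\sse\sum_{ijk\in S}(f_i+f_j+f_k)^2 .
\]
Take $f_v=1$. Take $f=-t2^{-l}$ on $A_l$, and $f=t2^{-l-1}$ on $B_l\cup C_l$.
Take $f=-(1-t)\sigma_C^2/\nu$ on the third factor levels observed with $v$,
and $f=0$ elsewhere. Then $f_i+f_j+f_k=0$ for each observation in $S$ that
does not involve $v$. With $M=4/\ssa+1/\ssb+1/\sigma_C^2$,
\[
Q(f)\le1/\ssb+W\bigl((1-t)^2/\nu+Mt^2\bigr).
\]
The minimum of the right side over $t$ is $1/\ssb+W/(\nu+1/M)$. So the MSE
from $S$ is at least $(\nu+1/M)/W-O(W^{-2})$.

Thus $\Delta(S)\ge1/(MW)-O(W^{-2})$. Fix $W$ so large that this is at least
$\epsilon=1/(2MW)$.

\end{document}
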